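# A Sharp Threshold for High-Dimensional Posterior Consistency under $g$-Priors with Student-$t$ Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** For normal errors and well-conditioned designs, Sparks, Khare and Ghosh (2015) proved that the empirical Bayes, hyper-$g$ and Zellner-Siow posteriors are sup-norm consistent at every sequence of coefficients whenever $p=o(n)$. We determine how much of this survives when the errors and the likelihood are Student-$t$ with known degrees of freedom $\nu$. We assume $p\to\infty$, $p=o(n)$ and the same eigenvalue bounds, and we define an explicit index $\kappa$ of the design. If $\kappa<\nu+1$, all three posteriors (with a proper hyper-$g$-prior) are consistent at every sequence. If $\kappa>\nu+1$, the first two fail at some sequence in the Euclidean norm, and in the sup norm after a rotation of the coefficients. Over designs with asymptotically equal leverages, the critical dimension for all three is $p=\sqrt{(\nu+1)n}$. Above it, no proper hyperprior on $g$ gives sup-norm consistency at every sequence in the balanced one-way layout. The boundary cases are left open.

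## 1 Introduction

The $g$-prior of Zellner (1986) reduces prior specification in linear regression to the choice of one scale factor. In practice this factor is estimated (George and Foster, 2000) or given a hyperprior (Zellner and Siow, 1980; Liang et al., 2008), so that it can adapt to coefficients of any size.

Sparks, Khare and Ghosh (2015), henceforth SKG, gave this practice a strong frequentist justification. Suppose the errors are normal and the eigenvalues of $X^TX/n$ are bounded away from zero and infinity. Their Theorems 2–4 show that if $p/n\to0$, then the empirical Bayes, hyper-$g$ and Zellner-Siow posteriors are sup-norm consistent, with no condition on the true coefficients. For the first two models, they also show that this fails when $p/n$ has a limit in $(0,1)$.

We ask whether normality can be relaxed. The usual robust alternative is the Student-$t$ likelihood, and we take it to be correctly specified. For $\nu>2$, least squares has mean squared error $O(p/n)$, so one might expect the same conclusion. In fact it fails for every $\nu$, however large. Even for orthogonal designs with equal leverages, the permissible dimension drops from $o(n)$ to $\sqrt{(\nu+1)n}$. The reason is that a common $g$ charges all $p$ coordinates for a signal in one of them. It can be cheaper to treat every observation carrying that signal as an outlier.

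The resolution of such conflicts by comparing tail exponents goes back to Dawid (1973) and O'Hagan (1979, 1990), and our Theorem 4 applies that principle. Gagnon and Hayashi (2023) study outliers and efficiency in Student-$t$ regression of fixed dimension. Som, Hans and MacEachern (2014) show, for normal errors, that one diverging coefficient distorts inference under a common $g$. In these analyses of conflict, the sample is fixed and part of it is sent to infinity. Our Theorems 1–3 differ in two respects. They exhibit failure at a coefficient of fixed size, and they prove a matching positive result for general designs and signals of all sizes.

Growing dimension with non-normal errors was treated by Ghosal (1999), who obtained asymptotic normality when $p^4\log p=o(n)$, and by Nevo and Ritov (2016), who used priors adapted to nearly sparse coefficients. We know of no earlier consistency threshold for mixtures of $g$-priors under a heavy-tailed likelihood.

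Section 2 introduces the model, the design index and the likelihood bounds. Section 3 treats the empirical Bayesian and hyper-$g$-prior models, and Section 4 the Zellner-Siow model. Section 5 gives a lower bound for all proper hyperpriors and derives explicit thresholds. Section 6 is a summary. All proofs are in the Appendix.

## 2 Student-$t$ Model

Let $Y=X\beta+\sigma e$, where $X=X_n$ is a nonrandom $n\times p$ matrix and $p=p_n$. We usually suppress the index $n$, which may run through any increasing sequence of sample sizes. The following assumptions hold throughout.

- **(B1)** The errors $e_i$ are independent Student-$t$ variables with known, fixed degrees of freedom $\nu>0$.
- **(B2)** $p\to\infty$ and $p/n\to0$.
- **(B3)** The eigenvalues of $X^TX/n$ lie in a fixed compact subset of $(0,\infty)$.

The error density is $f\propto\exp(-\rho)$, where $\rho(x)=\tau\log(1+x^2/\nu)$ and $\tau=(\nu+1)/2$. Posteriors are computed from this likelihood and the priors of SKG,
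$$\beta\mid\sigma,g\sim N_p\big(\gamma,\,g\sigma^2(X^TX)^{-1}\big),\qquad \pi_0(\sigma)=\sigma^{-a-1}\exp\{-b/(2\sigma^2)\},$$
where $\gamma=\gamma_n$ is nonrandom, $a\ge-2$ and $b\ge0$. We write $|\cdot|$ for the Euclidean norm.

**Definition.** Let the data have true parameters $\beta_0=\beta_{0n}$ and $\sigma_0>0$. The posterior is *consistent* at $(\beta_0,\sigma_0)$ in a norm $\|\cdot\|$ if $\Pi(\|\beta-\beta_0\|>\epsilon\mid Y)\to0$ almost surely for every $\epsilon>0$. It is *everywhere consistent* if this holds for every sequence $\beta_0$ and every $\sigma_0$.

Euclidean consistency implies sup-norm consistency. Let $V$ be the column space of $X$, and put
$$\ell(x)=\log(1+x^2),\qquad D(u)=\sum_{i=1}^n\ell(u_i),\qquad \Lambda(t)=\log(t/p).$$
The *index* of the design sequence is
$$\kappa=\lim_{\epsilon\downarrow0}\ \limsup_{n\to\infty}\ \sup\left\{\frac{p\,\Lambda(|u|^2)}{D(u)}:\ u\in V,\ |u|^2\ge\epsilon n\right\}\in[0,\infty].$$
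Let $h_n$ be the largest diagonal entry of the hat matrix. Let $d_n$ be the least number of nonzero entries in a nonzero vector of $V$.

**Lemma 1.** $\limsup p/d_n\le\kappa\le\limsup p\,h_n$.

Dividing $Y,\beta,\gamma,\sigma$ by $\sigma_0$ changes only $b$, so the remaining lemmas and all proofs take $\sigma_0=1$. In terms of $u=X(\beta-\beta_0)$, the negative log-likelihood ratio is
$$L(u,\sigma)=\sum_{i=1}^n\left\{\rho\Big(\frac{e_i-u_i}{\sigma}\Big)+\log\sigma-\rho(e_i)\right\}.$$
Define
$$\chi_\sigma(x,y)=\rho\Big(\frac{y-x}\sigma\Big)-\rho\Big(\frac y\sigma\Big),\qquad \psi_\sigma(x)=E\chi_\sigma(x,e_1),\qquad \xi_\sigma(x,y)=\psi_\sigma(x)-\chi_\sigma(x,y).$$
Then $L(u,\sigma)=L(0,\sigma)+\sum_i\chi_\sigma(u_i,e_i)$.

**Lemma 2.** Fix $K>0$. There are constants $M\ge1$ and $C$ such that, for $|\log\sigma|\le K$,
$$\tau\ell(x/M)\le\psi_\sigma(x)\le\tau\ell(Mx).$$
Moreover, $\xi_\sigma(\cdot,y)$ is $C$-Lipschitz, and $|\xi_\sigma(x,y)|\le\min(|x|,1)B(y)$ with $B(y)=C\{1+\ell(y)\}$.

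The next lemma is due to Cohen et al. (2015). We include a short proof.

**Lemma 3.** For each $h>0$ there are a set $S$ of at most $p/h$ indices and a diagonal matrix $W$ with the following properties. The diagonal entries of $W$ lie in $[0,1]$ and equal $1$ outside $S$, and $v_i^2\le h|v|^2$ for all $v\in WV$ and all $i$.

The main technical step is the following bound. A direct covering argument leaves an error of order $p\Lambda(t)$, which is the order of the effect under study. We need an error of smaller order.

**Lemma 4.** Fix $K,\delta>0$. There is $c>0$ such that the following holds for all large $n$, all $t\ge n$ and $|\log\sigma|\le K$. With probability at least $1-e^{-cp\Lambda(t)}$, every $u\in V$ with $|u|^2\le t$ satisfies
$$\sum_i\chi_\sigma(u_i,e_i)\ge\min\Big\{\sum_i\psi_\sigma(u_i),\,2p\Lambda(t)\Big\}-\delta p\Lambda(t).$$

**Lemma 5.** There are $K\ge1$ and $c_0>0$, depending only on $\nu$, with the following property. Let $M$ be given by Lemma 2 for this $K$, and let $\delta>0$. Almost surely, for all large $n$, all $t\ge n$ and all $u\in V$ with $|u|^2\le t$:

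(i) if $|\log\sigma|\le K$, then $L(u,\sigma)\ge\min\{\tau D(u/M),2p\Lambda(t)\}-\delta p\Lambda(t)$;

(ii) if $|\log\sigma|>K$, then $L(u,\sigma)\ge\tau D(u/\max(\sigma,1))+c_0n|\log\sigma|$.

From now on $K$, $M$ and $c_0$ denote these constants, and $du$ is Lebesgue measure on $V$.

**Lemma 6.** (i) There is a constant $C$ such that, for every $z\in V$,
$$\int_1^2\!\int_{|u-z|^2\le p}e^{-L(u,\sigma)}\,du\,\pi_0(\sigma)\,d\sigma\ge n^{-1}C^{-p}e^{-L(z,1)}.$$
(ii) Let $\delta>0$. Almost surely, for all large $n$ and all $t\ge n$,
$$\int_0^\infty\!\!\int_{|u|^2\le t}e^{-L(u,\sigma)}\,du\,\pi_0(\sigma)\,d\sigma\le e^{\delta p\Lambda(t)}.$$
(iii) Almost surely, $\int\sup_{u\in V}e^{-L(u,\sigma)}\pi_0(\sigma)\,d\sigma<\infty$ for all large $n$.

By part (iii), all posteriors below are almost surely proper for large $n$.

### 2.1 Interpretations and Implications

The index compares two costs on the logarithmic scale. Raising $g$ enough to accommodate a signal $u\in V$ costs about $\frac12p\Lambda(|u|^2)$. Attributing $u$ to the errors costs about $\frac12(\nu+1)D(u)$. The condition $\kappa<\nu+1$ says that the first explanation is cheaper for every non-negligible signal.

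If the vectors of $V$ are spread out, the condition is automatic. Suppose $\|u\|_1\ge c\sqrt n\,|u|$ on $V$ for a fixed $c>0$. By Cauchy-Schwarz, at least $c^2n/4$ coordinates of a nonzero $u\in V$ exceed $c|u|/(2\sqrt n)$ in absolute value. Then (B2) gives $\kappa=0$.

## 3 Empirical Bayesian and Hyper-$g$-Prior Models

Let $m(g)$ be the marginal likelihood of $g$. The empirical Bayesian model uses the posterior at a measurable $\hat g\ge0$ satisfying $m(\hat g)\ge\frac12\sup_gm(g)$, for example a maximizer. The hyper-$g$-prior is $\pi(g)=\frac k2(1+g)^{-1-k/2}$ with fixed $k>0$. This is the proper case $c=k+2>2$ in the notation of SKG.

We first identify signals that these posteriors miss entirely.

**Theorem 1.** Let $\theta=X(\beta_0-\gamma)/\sigma_0$. Suppose that $\liminf|\beta_0-\gamma|>0$ and
$$\liminf_{n\to\infty}\frac{p\,\Lambda(|\theta|^2)}{D(M\theta)}>\nu+1.$$
Then in both models, for every $\eta>0$,
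$$\Pi\big(|\beta-\gamma|>\eta|\beta_0-\gamma|\ \big|\ Y\big)\to0\quad\text{almost surely}.$$

Apart from the boundary case, such signals are the only obstruction.

**Theorem 2.** In the empirical Bayesian and hyper-$g$-prior models:

(i) If $\kappa<\nu+1$, the posterior is everywhere consistent in the Euclidean norm, and hence in the sup norm.

(ii) If $\kappa>\nu+1$, it is not everywhere consistent in the Euclidean norm. Moreover, there are orthogonal matrices $Q_n$ such that it is not everywhere consistent in the sup norm for the designs $X_nQ_n$ with prior means $Q_n^T\gamma_n$.

### 3.1 Interpretations and Implications

The designs $X_nQ_n$ have the same column spaces and eigenvalues as $X_n$. Thus no sup-norm criterion based on these features can improve on part (i), except at $\kappa=\nu+1$.

No rotation is needed in the most familiar example. The *balanced one-way layout* has $p$ groups whose sizes $m_j$ differ by at most one. Column $j$ of $X$ is $\sqrt{n/m_j}$ times the indicator of group $j$, so $X^TX=nI_p$.

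**Corollary 1.** In the balanced one-way layout, suppose that $\liminf p^2/n>\nu+1$ and $\beta_0-\gamma=(A,0,\dots,0)^T$ for a fixed $A\ne0$. Then in both models $\Pi(|\beta-\gamma|>\eta\mid Y)\to0$ almost surely for every $\eta>0$. In particular, sup-norm consistency fails.

With normal errors, SKG show that this same coefficient vector causes inconsistency only when $p$ is proportional to $n$. Here a number of groups of order $\sqrt n$ is enough. The posterior discards the whole first group, although the size of that group tends to infinity.

## 4 Zellner-Siow Hierarchical Model

The Zellner-Siow hyperprior is $\pi_n(g)=\sqrt{n/(2\pi)}\,g^{-3/2}e^{-n/(2g)}$. We treat it as one of a class of probability densities that satisfy, for large $n$,
$$e^{-p}\,\omega_n\,g^{-1-k/2}\,1\{g\ge n/p\}\ \le\ \pi_n(g)\ \le\ \omega_n\,g^{-1-k/2}\qquad(g>0),\tag{1}$$
where $k>0$ is fixed and $\inf_n\omega_n>0$. It satisfies (1) with $k=1$ and $\omega_n=\sqrt{n/(2\pi)}$. The hyper-$g$-prior does so with $\omega_n=k/2$.

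**Theorem 3.** If the hyperprior satisfies (1) and $\kappa<\nu+1$, then the posterior is everywhere consistent in the Euclidean norm, and hence in the sup norm.

### 4.1 Interpretations and Implications

Condition (1) also covers the proper hyper-$g/n$ prior of Liang et al. (2008). The proof of Theorem 1 uses prior mass at bounded $g$, which is exponentially small under the Zellner-Siow hyperprior. We therefore do not claim a converse to Theorem 3 for every design. The next section gives one, boundary excluded, whenever the lower bound in Lemma 1 is attained.

## 5 General Hierarchical Model

One might hope to restore consistency by redesigning the hyperprior. This is impossible if the hyperprior is to be proper.

**Theorem 4.** Suppose that $p>(\nu+1)d_n$ for infinitely many $n$. Then for every sequence of probability distributions of $g$ on $[0,\infty)$, the posterior is not everywhere consistent in the sup norm. The same holds in the empirical Bayesian model.

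In the next two corollaries, "the three models" are the empirical Bayesian, hyper-$g$-prior and Zellner-Siow models, and consistency refers to the sup norm.

**Corollary 2.** If $\limsup p^2/n<\nu+1$, the three models are everywhere consistent for every design with $h_n\le(1+o(1))p/n$. If $\limsup p^2/n>\nu+1$, then in the balanced one-way layout none of them is everywhere consistent, and neither is any model with a proper hyperprior.

**Corollary 3.** Consider the additive model for an $I\times J$ table with one observation per cell, where $I\ge J\to\infty$, in any parametrization satisfying (B3). If $\limsup I/J<\nu$, the three models are everywhere consistent. If $\limsup I/J>\nu$, none of them is, and neither is any model with a proper hyperprior.

### 5.1 Interpretations and Implications

Since $h_n\ge p/n$ always, the designs in Corollary 2 have asymptotically the smallest possible maximal leverage. The failure is therefore not caused by a few influential observations.

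The coefficients constructed in Theorem 4 may be very large. For the empirical Bayesian and hyper-$g$-prior models, Corollary 1 shows that a coefficient of fixed size already causes failure at the same critical constant.

## 6 Summary

With normal errors, $p=o(n)$ is enough for the standard data-dependent choices of $g$ to be everywhere consistent. With Student-$t$ errors and (B1)–(B3), the empirical Bayesian and hyper-$g$-prior models are governed instead by the comparison of $\kappa$ with $\nu+1$. Over designs with asymptotically equal leverages, these models and the Zellner-Siow model attain the critical dimension $\sqrt{(\nu+1)n}$, and no proper hyperprior exceeds it. We have not settled the case $\kappa=\nu+1$, or the exact Zellner-Siow criterion for an arbitrary design.

## Appendix: Proofs

The constants $c,C>0$ may change from line to line. They may depend on fixed quantities such as $\nu,\delta,\epsilon,\eta$ and the priors, but not on $n,t,u$ or $\sigma$. The functions $\rho'$, $\rho''$ and $x\rho'(x)$ are bounded, and
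$$|\rho-\tau\ell|\le C,\qquad \ell(x+y)\le\ell(x)+\ell(y)+\log2,\qquad |\partial L/\partial\log\sigma|\le Cn.\tag{2}$$
The variable $\ell(e_1)$ has a finite exponential moment. By (B2), uniformly in $t\ge n$,
$$\Lambda(t)\to\infty,\qquad p\log\Lambda(t)+\log n=o(p\Lambda(t)).\tag{3}$$
A ball of radius $r$ in $V$ has volume between $(cr/\sqrt p)^p$ and $(Cr/\sqrt p)^p$. We also use four standard results.

- **Sign patterns.** A family of at most $m$ affine functions on $\mathbb R^p$, with $m\ge p$, has at most $(6m/p)^p$ sign patterns.
- **Sudakov's inequality** (Vershynin, 2018, Section 7.4). A set $T\subset\mathbb R^n$ is covered by at most $\exp\{C(E\sup_{x\in T}\langle G,x\rangle)^2\}$ balls of radius $1/8$, where $G$ is standard normal.
- **Dudley's inequality** (Vershynin, 2018, Section 8.1). Suppose a process on a ball of radius $r$, in dimension at most $p$, has increments of sub-Gaussian norm at most $C|x-x'|$. Then its oscillation is at most $C'r(\sqrt p+y)$ with probability at least $1-2e^{-y^2}$.
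- **Geometric Brascamp-Lieb inequality** (Ball, 1989). If unit vectors $v_i$ and weights $w_i>0$ satisfy $\sum w_iv_iv_i^T=I_p$, then $\int\prod_iF(\langle x,v_i\rangle)^{w_i}dx\le(\int F)^p$ for $F\ge0$.

**Proof of Lemma 1.** Let $z\in V$ have $d_n$ nonzero entries. As $A\to\infty$, the ratio defining $\kappa$ at $u=Az$ tends to $p/d_n$. This gives the lower bound.

Now suppose $\limsup ph_n<H<\infty$. For large $n$, any $u\in V$ with $|u|^2=t$ has $u_i^2\le Ht/p$. Concavity of $\log(1+x)$ then gives $D(u)\ge(p/H)\log(1+Ht/p)$. Since $t/p\to\infty$ uniformly over $t\ge\epsilon n$, it follows that $\kappa\le H$. ∎

**Proof of Lemma 2.** Put $\Delta(x,y)=\rho((y-x)/\sigma)-\rho(x/\sigma)$. By (2), $|\Delta(x,y)|\le C\{1+\ell(y)\}$. Also
$$\xi_\sigma(x,y)=E\Delta(x,e_1)-\Delta(x,y)+\rho(y/\sigma)-E\rho(e_1/\sigma).\tag{4}$$
These facts, the boundedness of $\rho'$ and $\xi_\sigma(0,y)=0$ give the claims about $\xi_\sigma$. The bound on $\Delta$ also gives $|\psi_\sigma-\tau\ell|\le C$. Hence the bounds on $\psi_\sigma$ hold for $|x|\ge x_0$, once $x_0$ and $M$ are large.

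The function $\psi_\sigma$ is even and vanishes at zero. For $x>0$,
$$\psi_\sigma'(x)=\int_0^\infty\sigma^{-1}\rho'(y/\sigma)\{f(y-x)-f(y+x)\}\,dy>0,$$
and $\psi_\sigma''(0)=-2\int_0^\infty\sigma^{-1}\rho'(y/\sigma)f'(y)\,dy>0$. By continuity and compactness, $cx^2\le\psi_\sigma(x)\le Cx^2$ for $|x|\le x_0$. On this interval, $\ell(x/M)\le x^2/M^2$ and $\ell(Mx)\ge x^2\ell(Mx_0)/x_0^2$. Increasing $M$ completes the proof. ∎

**Proof of Lemma 3.** Let $x_i^T$ be the rows of $X$. For $\eta>0$ and $s\in[0,\infty)^n$, put $\Gamma=\eta I_p+\sum_ie^{-s_i}x_ix_i^T$. The function $\log\det\Gamma+h\sum_is_i$ attains its minimum over $s$.

At a minimizer, $e^{-s_i}x_i^T\Gamma^{-1}x_i\le h$, with equality on $S=\{i:s_i>0\}$. The left sides sum to at most $p$, so $|S|\le p/h$. With $W_{ii}=e^{-s_i/2}$, Cauchy-Schwarz gives
$$(WX\beta)_i^2\le h\big(\eta|\beta|^2+|WX\beta|^2\big)\quad\text{for all }\beta.$$
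Let $\eta\to0$ along a sequence on which $S$ is constant and $W$ converges. ∎

**Proof of Lemma 4.** Write $\Lambda=\Lambda(t)$ and $\Xi(z)=\sum_i\xi_\sigma(z_i,e_i)$. We have $\min(x^2,1)\le2\ell(x)$, so Lemma 2 gives $Ee^{s\Xi(z)}\le e^{Cs^2D(z)}$ for $|s|\le c$. Hence, for each fixed $z\in\mathbb R^n$,
$$P(|\Xi(z)|\ge x)\le2\exp\{-c\min(x,x^2/D(z))\}.\tag{5}$$
By the Lipschitz property and Hoeffding's inequality, $\Xi$ has sub-Gaussian increments. For any subspace $V'$ of dimension at most $p$, Dudley's inequality therefore gives
$$P\Big(\sup_{w\in V',\,|w|\le r}|\Xi(z+w)-\Xi(z)|>Cr(\sqrt p+y)\Big)\le2e^{-y^2}.\tag{6}$$
Both bounds remain valid if the sum defining $\Xi$ is restricted to a fixed set of indices. Put $N=K_1p\Lambda$, where $K_1\ge1$ is chosen in Step 1.

*Step 1: vectors with $D(u)>N$.* The set $\{u\in V:|u|^2\le t,\ D(u)>N\}$ contains a $\sqrt p$-net with at most $(3\sqrt{t/p})^p\le e^{p\Lambda}$ points. The function $\sqrt D$ is 1-Lipschitz, because $\sqrt\ell$ is. So if $u$ is within $\sqrt p$ of a net point $z$, then $D(u)\ge D(z)/4$. With $c_1=\tau/(12M^2)$, Lemma 2 and concavity give
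$$\sum_i\psi_\sigma(u_i)\ge\tau D(u)/M^2\ge3c_1D(z).$$

Choose $K_1\ge2/c_1$ so large that (5) gives $P(\Xi(z)>c_1D(z))\le2e^{-2p\Lambda}$ at each net point. Apply (6) with $r=\sqrt p$ and $y^2=2p\Lambda$. Outside an event of probability $2e^{-2p\Lambda}$, the oscillation around $z$ is at most $Cp\sqrt\Lambda\le c_1N$. Thus, with probability at least $1-4e^{-p\Lambda}$, all $u$ in this set satisfy
$$\sum_i\chi_\sigma(u_i,e_i)\ge c_1N\ge2p\Lambda.$$

It remains to prove that $\Xi\le\delta p\Lambda$ on $U=\{u\in V:|u|^2\le t,\ D(u)\le N\}$. We show that $U$ has small entropy once a few coordinates are set aside. The analogous principle for low-weight codewords appears in Khanna, Putterman and Sudan (2024). Take $S$ and $W$ from Lemma 3 with $h=\Lambda^{-3}$, so that $|S|\le p\Lambda^3$.

*Step 2: covering $WU$.* Let $H$ be the orthogonal projection onto $WV$. Its diagonal entries are at most $h$. Put $s=\min(n,\lceil4N\rceil)$, so that $s\ge p$, and let
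$$T=\{Hx:\ |x|\le1,\ x\text{ has at most }s\text{ nonzero entries}\}.$$
For standard normal $G$ we have $E\exp\{(HG)_i^2/(4h)\}\le\sqrt2$. Jensen's inequality then gives
$$\Big(E\sup_{x\in T}\langle G,x\rangle\Big)^2\le E\max_{|F|=s}\sum_{i\in F}(HG)_i^2\le4hs\log(\sqrt2\,n/s)\le Cp/\Lambda.$$
By Sudakov's inequality, $T$ is covered by at most $e^{Cp/\Lambda}$ balls of radius $1/8$.

Each $v\in WU$ satisfies $D(v)\le N$. So at most $2N$ of its coordinates exceed $1$ in absolute value, and the squares of the others sum to at most $2N$. If $v,v'\in WU$ and $|v-v'|\le r$, it follows that $v-v'=H(v-v')$ lies within $3\sqrt N$ of $rT$.

Let $r\ge24\sqrt N$. The part of $WU$ within distance $r$ of $v'$ is then covered by at most $e^{Cp/\Lambda}$ balls of radius $r/4$. It is therefore covered by as many balls of radius $r/2$ with centers in $WU$. Start from the ball of radius $\sqrt t$ about $0$ and iterate at most $\Lambda$ times. This covers $WU$ by at most $e^{Cp}$ balls of radius $24\sqrt N$ with centers in $WU$.

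*Step 3: coordinates outside $S$.* On these coordinates, $u$ and $Wu$ agree. At each center from Step 2, apply (5) with $x=\delta p\Lambda/4$. Also apply (6) with $V'=WV$, $r=24\sqrt N$ and $y$ a small multiple of $\sqrt{p\Lambda}$. Since $\sqrt{Np}=o(p\Lambda)$, a union bound gives
$$\sup_{u\in U}\sum_{i\notin S}\xi_\sigma(u_i,e_i)\le\delta p\Lambda/2,$$
except with probability $4e^{Cp-cp\Lambda}$.

*Step 4: coordinates in $S$.* Let $R\ge4$ be an integer. Obtain $\bar x$ by truncating $x$ to $[-R,R]$ and rounding toward zero to a multiple of $1/R$. If $|x|\ge R$ and $|y|\le\sqrt R$, then $|\Delta(x,y)|\le CR^{-1/2}$. Hence (4) and the Lipschitz property give $\sup_x|\xi_\sigma(x,y)-\xi_\sigma(\bar x,y)|\le\zeta(y)$, where
$$\zeta(y)=C\Big(R^{-1/2}+B(y)1\{|y|>\sqrt R\}+E\big[B(e_1)1\{|e_1|>\sqrt R\}\big]\Big).$$
Here $\zeta\le CB$ and $E\zeta(e_1)^2\le CR^{-c}$. Take $R=\lceil\Lambda^{K_2}\rceil$, with a constant $K_2$ large enough that $E\zeta(e_1)^2\le C\Lambda^{-6}$. For a small fixed $c>0$, Cauchy-Schwarz gives $Ee^{c\zeta(e_1)}\le1+C\Lambda^{-3}$. Therefore
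$$P\Big(\sum_{i\in S}\zeta(e_i)>\delta p\Lambda/4\Big)\le e^{Cp-cp\Lambda}.$$

The vector $(\bar u_i)_{i\in S}$ is determined by the signs of at most $3R^2p\Lambda^3$ affine functions of $u\in V$. It thus takes at most $e^{Cp\log\Lambda}$ values. For $u\in U$ we have $D(\bar u)\le N$, so we may apply (5) to each value with $x=\delta p\Lambda/4$. We obtain
$$\sup_{u\in U}\sum_{i\in S}\xi_\sigma(u_i,e_i)\le\delta p\Lambda/2,$$
except with probability $3e^{Cp\log\Lambda-cp\Lambda}$. Steps 1, 3 and 4, together with (3), prove the lemma. ∎

**Proof of Lemma 5.** We begin with (ii). By Chernoff's bound and the Borel-Cantelli lemma, almost surely $\sum_i\ell(e_i)\le Cn$ for large $n$. For $\sigma\ge1$, (2) then gives
$$L(u,\sigma)\ge\tau D(u/\sigma)+n\log\sigma-Cn.\tag{7}$$

For $\sigma<1$, put $q=\nu/\{2(\nu+1)\}$ and choose $\eta>0$ with $2\eta f(0)\le q/2$. For each $u$, the count $\#\{i:|e_i-u_i|<\eta\}$ has mean at most $qn/2$. Given the errors, at most $(12n/p)^p$ such index sets arise as $u$ ranges over $V$. By symmetrization, the expected supremum of the centered count is at most $C\sqrt{np\log(12n/p)}=o(n)$. The bounded differences inequality now shows that, almost surely for large $n$, the count is at most $qn$ for all $u\in V$.

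We have $\rho(x/\sigma)\ge\rho(x)$ for all $x$, and $\rho(x/\sigma)\ge\rho(x)+(\nu+1)|\log\sigma|-C$ for $|x|\ge\eta$. Since $(1-q)(\nu+1)-1=\nu/2$,
$$L(u,\sigma)\ge L(u,1)+\tfrac\nu2n|\log\sigma|-Cn.$$
Together with (7), this proves (ii) for $c_0=\frac12\min(1,\nu/2)$ and $K$ large.

For (i), take a grid of $O(n)$ values of $\log\sigma$ in $[-K,K]$ with mesh at most $1/n$. By (2), moving to the grid changes $L$ by at most $C$. Since $Ee^{-L(0,\sigma)}=1$, we have $P(L(0,\sigma)<-3\log n)\le n^{-3}$ at each grid point.

Apply Lemma 4, with $\delta/2$ in place of $\delta$, at each grid point and each $t=2^jn$, $j\ge0$. By (3), the failure probabilities are summable over the grid, $j$ and $n$. For general $t$, round up to the next $2^jn$. Lemma 2 and (3) then give (i). ∎

**Proof of Lemma 6.** Boundedness of $\rho''$ gives $L(z+w,1)+L(z-w,1)\le2L(z,1)+C|w|^2$. By Jensen's inequality, the average of $e^{-L(u,1)}$ over the ball in (i) is at least $e^{-L(z,1)-Cp}$. Restrict $\sigma$ to $[1,1+1/n]$ and use (2) to obtain (i).

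For (ii), use orthonormal coordinates $x$ on $V$. Then $u_i=\sqrt{w_i}\langle x,v_i\rangle$, where the $w_i\le1$ are the leverages, the $v_i$ are unit vectors and $\sum w_iv_iv_i^T=I_p$. Since $1+wy^2\ge(1+y^2)^w$ for $0\le w\le1$, the Brascamp-Lieb inequality gives
$$\int_Ve^{-\tau D(u)}du\le\Big(\int(1+y^2)^{-\tau}dy\Big)^p=C^p.$$
Apply Lemma 5 with $\delta/2$. For $|\log\sigma|\le K$, the inner integral in (ii) is at most
$$e^{\delta p\Lambda(t)/2}\big\{(CM)^p+C^pe^{-3p\Lambda(t)/2}\big\}.$$
For other $\sigma$, it is at most $C^pe^{-(c_0n-p)|\log\sigma|}$. Integrating against $\pi_0(\sigma)\le\sigma^{-a-1}$ proves (ii).

For (iii), the likelihood is bounded in $(u,\sigma)$ on $|\log\sigma|\le K$, and Lemma 5(ii) applies elsewhere. ∎

In the remaining proofs, $\theta=X(\beta_0-\gamma)$ and $v=X(\beta-\gamma)=\theta+u$. Given $g$ and $\sigma$, the vector $v$ is centered normal on $V$ with variance $s=g\sigma^2$ in each direction. Its density $\phi_s$ satisfies
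$$\sup_{s>0}\phi_s(v)\le(\sqrt p/|v|)^p,\tag{8}$$
$$\phi_s(v)\ge C^{-p}(\sqrt p/R)^p\quad\text{if }|v|\le R\text{ and }R^2/p\le s\le8R^2/p.\tag{9}$$
When $g=0$, there is no mass away from the origin. Let $\Pi_\sigma$ be the prior of $v$ given $\sigma$, with $g$ either integrated out or set to $\hat g$. The normalizing constant of the posterior is
$$Z=\iint e^{-L(v-\theta,\sigma)}\,\Pi_\sigma(dv)\,\pi_0(\sigma)\,d\sigma.$$
In the empirical Bayesian model, $Z$ is at least half of its value at any fixed $g$.

**Proof of Theorem 1.** Put $t_0=|\theta|^2$ and $\Lambda_0=\Lambda(t_0)$. By (B3), $t_0\ge cn$ for large $n$. Choose $\delta\in(0,1/8)$ such that $\tau D(M\theta)\le(\frac12-4\delta)p\Lambda_0$ for large $n$. By Lemma 2, (5) and (3), almost surely
$$L(-\theta,1)\le(\tfrac12-3\delta)p\Lambda_0\quad\text{for large }n.$$
The hyper-$g$-prior gives fixed positive mass to $[1,2]$. In the empirical Bayesian model we compare with $g=1$. In either case, (9) with $R=\sqrt p$ and Lemma 6(i) with $z=-\theta$ give
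$$Z\ge n^{-1}C^{-p}\exp\{-(\tfrac12-3\delta)p\Lambda_0\}.$$

Fix $\eta>0$, and split $\{|v|\ge\eta|\theta|\}$ into the shells $2^j\eta^2t_0\le|v|^2<2^{j+1}\eta^2t_0$, $j\ge0$. On shell $j$, (8) bounds the prior density by $C^p\exp\{-\frac p2(\Lambda_0+j\log2)\}$, whatever the values of $g$ and $\sigma$. On the same shell, $|u|^2\le C2^jt_0$, where $C$ may be chosen so that $Ct_0\ge n$. By Lemma 6(ii), the shells together contribute at most
$$C^p\sum_{j\ge0}\exp\{-(\tfrac12-\delta)p(\Lambda_0+j\log2)\}$$
to $Z$. Their posterior probability is therefore at most $nC^pe^{-2\delta p\Lambda_0}$, which tends to zero. Assumption (B3) converts this into the stated conclusion. ∎

**Proof of Theorem 2(i) and Theorem 3.** We compare prior masses over shells, as in Ghosal, Ghosh and van der Vaart (2000). Fix $\epsilon\in(0,1/2)$. By (B3), it suffices to prove that $\Pi(|u|^2\ge\epsilon n\mid Y)\to0$ almost surely.

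*The likelihood.* Choose $\delta\in(0,1/6)$ with $\kappa(\frac12+3\delta)<\tau$. For large $n$,
$$\tau D(z)\ge(\tfrac12+3\delta)p\Lambda(|z|^2)\quad\text{for all }z\in V\text{ with }|z|^2\ge\epsilon n/M^2.\tag{10}$$
We claim that, almost surely for large $n$, whenever $t\ge n$ and $\epsilon t\le|u|^2\le t$,
$$L(u,\sigma)\ge(\tfrac12+\delta)p\Lambda(t)+\tfrac12c_0n|\log\sigma|\,1\{|\log\sigma|>K\}.\tag{11}$$
For $|\log\sigma|\le K$, this follows from Lemma 5(i) and (10) with $z=u/M$.

For other $\sigma$, note that (10) holds for every nonzero $z\in V$ once $p\Lambda(n)$ is subtracted from its right side. Taking $z=u/\max(\sigma,1)$ gives
$$\tau D(z)\ge(\tfrac12+3\delta)p\Lambda(\epsilon t)-2p|\log\sigma|-p\Lambda(n).$$
By (B2), $2p|\log\sigma|+p\Lambda(n)\le\frac12c_0n|\log\sigma|$ for large $n$. Lemma 5(ii) now gives (11).

*The prior.* In the empirical Bayesian model, set $k=0$ and $\omega_n=1$. Otherwise take these quantities from (1). Put
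$$R=|\theta|+\sqrt n,\qquad q=\omega_n(\sqrt p/R)^{p+k}.$$
In the hierarchical case, restrict $g$ to $[R^2/p,2R^2/p]$. In the empirical Bayesian case, compare with $g=R^2/p$. Then (1), (9) and Lemma 6(i) with $z=0$ give
$$Z\ge n^{-1}C^{-p}q.\tag{12}$$

Away from the origin, the density of $\Pi_\sigma$ is at most $\omega_n\sigma^kC^p(\sqrt p/|v|)^{p+k}$. For empirical Bayes this is (8). Otherwise it follows from (1) and
$$\int_0^\infty\phi_{g\sigma^2}(v)\,g^{-1-k/2}dg=\sigma^k(2\pi)^{-p/2}\,\Gamma\Big(\frac{p+k}2\Big)\Big(\frac2{|v|^2}\Big)^{(p+k)/2}.$$
We deduce that, for $t\ge n$,
$$\Pi_\sigma(|v-\theta|^2\le t)\le(1+\sigma)^kC^pe^{(p+k)\Lambda(t)/2}\,q.\tag{13}$$
Indeed, if $|\theta|\le2\sqrt t$, then $R\le3\sqrt t$, and the right side is at least $1$ for a suitable $C$. If $|\theta|>2\sqrt t$, then $|v|\ge R/3$ throughout the ball, and we multiply the density bound by the volume of the ball.

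*Conclusion.* Let $t_j=2^jn$. The sets $\{\epsilon t_j\le|u|^2\le t_j\}$, $j\ge0$, cover $\{|u|^2\ge\epsilon n\}$. Combine (11)–(13). The last term of (11) keeps the integral over $\sigma$ bounded, so
$$\Pi(|u|^2\ge\epsilon n\mid Y)\le nC^p\sum_{j\ge0}\exp\{-(\delta p-k/2)\Lambda(t_j)\}.$$
This tends to zero by (3). ∎

**Proof of Theorem 2(ii).** There are $\epsilon>0$, $r>\nu+1$ and, along a subsequence, vectors $z\in V$ with $|z|^2\ge\epsilon n$ and $p\Lambda(|z|^2)\ge rD(z)$. Choose $\beta_0$ so that $\theta=z/M$. Theorem 1 applies along this subsequence, so Euclidean consistency fails.

Choose $Q_n$ so that $Q_n^T(\beta_0-\gamma)$ lies on the first coordinate axis. For the design $X_nQ_n$, the posterior is that of $Q_n^T\beta$. On the event $|\beta-\gamma|\le\frac12|\beta_0-\gamma|$, we have $\|Q_n^T(\beta-\beta_0)\|_\infty\ge\frac12|\beta_0-\gamma|$. So sup-norm consistency fails as well. ∎

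**Proof of Corollary 1.** The vector $\theta$ has $m_1\sim n/p$ nonzero entries, each of order $\sqrt p$. Hence
$$\frac{p\Lambda(|\theta|^2)}{D(M\theta)}\sim\frac{p/\log p}{m_1/\log m_1}.$$
For some $r>\nu+1$, we have $p\ge rm_1$ for large $n$. Since $m_1\to\infty$ and $x/\log x$ is eventually increasing, the lower limit of this ratio is at least $r$. Theorem 1 applies. ∎

**Proof of Theorem 4.** Let $\Omega_n$ be the event that the integral in Lemma 6(iii) is finite. It does not depend on $\beta_0$, and $P(\Omega_n)\to1$. Fix $n$ with $p>(\nu+1)d_n$, and fix an error vector in $\Omega_n$. Take $\theta=Az$, where $z\in V$ has $d_n$ nonzero entries, and let $A\to\infty$. In this proof, constants may depend on $n$ and the errors.

On the set $F=\{\|\beta-\beta_0\|_\infty\le1\}$, the vector $u$ stays in a fixed ball, so $|v|\ge A|z|/2$ for large $A$. By (8), $F$ contributes $O(A^{-p})$ to $Z$.

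On the other hand, some set $\{|v|\le r,\ 1\le\sigma\le2\}$ has positive prior mass, where for empirical Bayes we compare with $g=1$. On this set only $d_n$ residuals depend on $A$, and each is $O(A)$. Hence $Z\ge cA^{-(\nu+1)d_n}$.

It follows that $\Pi(F\mid Y)\to0$ on $\Omega_n$ as $A\to\infty$. We may therefore choose a nonrandom $A_n$ with
$$P\{\Pi(F\mid Y)\le1/n\}\ge P(\Omega_n)-1/n.$$
Doing so for each such $n$ gives a sequence at which sup-norm consistency fails. ∎

**Proof of Corollary 2.** In the first case, Lemma 1 gives $\kappa<\nu+1$, so Theorems 2(i) and 3 apply. In the one-way layout, $d_n=\lfloor n/p\rfloor$, so the second case follows from Theorem 4. ∎

**Proof of Corollary 3.** Here $p=I+J-1$. The indicator of a row lies in $V$, so $d_n\le J$. Theorem 4 gives the negative statement.

For the positive statement, let $u\in V$ with $t=|u|^2\ge\epsilon n$, and put $s=t/\{p\Lambda(t)^2\}$. Then $\log s\sim\Lambda(t)$ uniformly in $t$. If every entry satisfies $u_{ij}^2\le s$, concavity gives $D(u)\ge(t/s)\log(1+s)\ge p\Lambda(t)^2$ for large $n$.

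Otherwise, relabel so that $u_{11}^2>s$. Additivity gives $u_{11}=u_{1j}+u_{j1}-u_{jj}$ for $2\le j\le J$. These triples of cells are disjoint, and each contains an entry whose square exceeds $s/9$. Counting $u_{11}$ as well,
$$D(u)\ge J\log(1+s/9)=(1-o(1))J\Lambda(t).$$
Hence $\kappa\le1+\limsup I/J<\nu+1$, and Theorems 2(i) and 3 apply. ∎
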